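# A Short Proof of the Finite-Memory Regret Bound for Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—Meron and Feder showed that a deterministic machine with $K$ states, the exponentially decaying memory (EDM) machine, predicts every binary sequence with asymptotic regret $O(K^{-2/3})$ against constant predictors, under both the self-information and the square-error loss. This paper gives a short proof of that theorem, for the same machine and both losses, with an explicit constant. The rounded update is read as an exact exchange of the input bit for a real number close to the prediction. One convexity inequality and a telescoping sum then give the result. Short proofs are also given of their value $1/(2K)$ for the 0–1 loss and of their lower bound $\Omega(K^{-4/5})$. The same inequality settles two of their conjectures. A different deterministic machine attains $O(K^{-4/5})$, so the EDM machine is not optimal, and the randomized imaginary sliding window has coding redundancy $O(1/K)$.**

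***Index Terms*—Exponentially decaying memory, finite-state prediction, imaginary sliding window, individual sequences, universal coding.**

## I. Introduction

A predictor that counts the zeros and ones of a binary sequence can do asymptotically as well as the best constant predictor for that sequence. Its memory, however, grows without bound. A predictor with $K$ states must forget, and it must round what it remembers. Meron and Feder [1] asked how much these two restrictions cost.

Their main coding theorem [1, Theorem 5] concerns a machine that keeps a rounded, exponentially weighted average of the past. Forgetting at rate $\lambda$ costs about $\lambda$ per symbol. The difficulty is to show that rounding to a grid of spacing $1/K$ costs only $(\lambda K)^{-2}$, and to do so near the ends of the probability axis, where the self-information loss is unbounded. The choice $\lambda=K^{-2/3}$ then balances the two costs.

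Our proof rests on writing each transition of the machine as

$$x+Np=r+Np'. \tag{1}$$

Here $x$ is the input bit, $p$ and $p'$ are the predictions before and after it, and $N$ is the effective length of the memory. The machine takes in $x$ and discards $r$. The discarded numbers have asymptotically the same mean as the input, and predicting the input costs hardly more than predicting them. They differ from the predictions only by the scaled rounding error. That error therefore enters through a divergence, which is quadratic.

The results are as follows.

1) The EDM machine has regret $O(K^{-2/3})$ for both losses (Theorem 2). This is the main result. Its whole proof is in Section V-A and uses only the elementary facts listed in Section II.

2) The optimal regret for the 0–1 loss is $1/(2K)$ (Theorem 1). For the other two losses, every deterministic machine has regret $\Omega(K^{-4/5})$ (Theorem 3). These are results of [1], given here with short proofs.

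3) Some deterministic machine has regret $O(K^{-4/5})$ for both losses (Theorem 4). This disproves the conjecture in [1] that $K^{-2/3}$ is optimal.

4) The imaginary sliding window (ISW) has regret $O(1/K)$ for both losses (Theorem 5). For the self-information loss, [1] obtained $O(K^{-1}\log K)$ by an approximate analysis and conjectured this bound.

Section II fixes notation and Section III reviews earlier proofs. Section IV treats the 0–1 loss, and Section V the other two losses. Section VI concludes.

## II. Definitions and Notation

A *$K$-state machine* has an initial state, a time-invariant rule giving the next state from the current state and the input bit, and a prediction $p\in[0,1]$ attached to each state. The rule is deterministic except in Section V-D.

The 0–1 loss is $\ell(p,x)=|p-x|$ and the square-error loss is $\ell(p,x)=(p-x)^2$. The self-information loss is $\ell(p,1)=-\ln p$, $\ell(p,0)=-\ln(1-p)$. (Divide by $\ln 2$ to obtain bits.) All three satisfy $\ell(p,x)=\ell(1-p,1-x)$. If the machine $U$ predicts $p_t$ before seeing $x_t$, its *asymptotic regret* is

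$$R(U)=\limsup_{n\to\infty}\ \max_{x_1^n}\ \frac1n\left(E\sum_{t=1}^n\ell(p_t,x_t)-\min_{q\in[0,1]}\sum_{t=1}^n\ell(q,x_t)\right),$$

where the expectation is over the random transitions, if any.

For the self-information and square-error losses, extend $\ell$ affinely to $y\in[0,1]$ by $\ell(p,y)=y\,\ell(p,1)+(1-y)\,\ell(p,0)$. Put

$$H(y)=\ell(y,y),\qquad D(y\|p)=\ell(p,y)-H(y),\qquad \mu(p)=\min(p,1-p).$$

For the self-information loss, $H$ is the binary entropy and $D$ is the information divergence. For the square-error loss, $H(y)=y(1-y)$ and $D(y\|p)=(y-p)^2$. In both cases $H$ is concave and continuous. The best constant has average loss $H(\bar x)$, where a bar denotes the average over $t\le n$. Moreover,

$$(y-p)^2\le D(y\|p)\le\frac{2(y-p)^2}{\mu(p)},\qquad \left|\frac{\partial\ell(p,1)}{\partial p}\right|\le\frac1p. \tag{2}$$

For the divergence, the first inequality follows from Pinsker's. The second follows from $\ln z\le z-1$, which gives $D(y\|p)\le (y-p)^2/(p(1-p))$. For the square-error loss, the last inequality says that $2p(1-p)\le1$.

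Both lower bounds use the *threshold sequences* of [1]. For a deterministic machine and $\theta\in[0,1]$, the sequence $T(\theta)$ supplies a 1 when the current prediction is below $\theta$, and a 0 otherwise. Thus $\theta$ always lies between the prediction and the next bit.

## III. Previous Results

### A. Machines With Rounding

The proof of [1, Theorem 5] shares the loss of each transition among the grid gaps that it crosses. It then locates the states from which a given gap can be crossed, estimates the proportion of upward crossings, and bounds the loss charged to the gap. These steps occupy three lemmas and an appendix, with separate cases for the middle and the ends of the grid. The gaps are finally recombined by Jensen's inequality. Of these steps, we keep only the last.

Dar and Feder [2] proved the bound $\frac{17}{4}K^{-2/3}$ for the square-error loss, with a uniform grid and real-valued inputs. They reduce to cycles of the state graph and pair upward with downward parts of steps. They also proved a lower bound of order $K^{-2/3}$ for real-valued inputs.

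Ingber and Feder [3] studied the binary problem further. We did not have the text of [3], and our comparisons with earlier work are subject to that reservation.

### B. Smoothing Without Rounding

Mattern analyzed exponential smoothing in exact arithmetic, first by identifying the worst sequence [4] and then by a potential function [5]. These results do not cover rounding. The analysis in [5] is nevertheless the closest to ours: up to a constant, its potential contains the term $\ell(p,0)+\ell(p,1)$ that we use below.

Telescoping potentials, and comparison with a predictor that has seen one more symbol, are standard in online learning [6]. The contribution here is the use of (1), which absorbs the rounding error into the discarded value and removes the competing predictor from the one-step analysis.

## IV. Finite-Memory Prediction for the 0–1 Loss

The saturated counter of [1] has states $i=0,\dots,K-1$ and predicts $(i+\frac12)/K$. It moves up on a 1 and down on a 0, and stays in place when the move is impossible.

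*Theorem 1 ([1, Theorems 1 and 2]):* For the 0–1 loss, the saturated counter has regret $1/(2K)$, and no deterministic $K$-state machine has smaller regret.

*Proof:* The best constant is 0 or 1, so by symmetry it suffices to compare the counter with 0. Its excess loss in state $i$ is $(i+\frac12)/K$ on input 0 and $-(i+\frac12)/K$ on input 1. Add to this the change in $i(i+1)/(2K)$. The result is exactly $1/(2K)$, except on input 1 in the top state, where it is negative. Summing over time gives the upper bound.

The converse is the alternative argument indicated in [1]. The $K$ open intervals of radius $1/(2K)$ around the predictions of a machine cannot cover $[0,1]$. Let $\theta$ be an uncovered point. On $T(\theta)$, the machine loses $|p_t-\theta|\ge1/(2K)$ more than the constant $\theta$ at every step. □

## V. Finite-Memory Coding and Estimation

Everything in this section holds for both the self-information and the square-error loss.

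### A. The Exponentially Decaying Memory Machine

Let $\lambda=K^{-2/3}$ and fix $0<\epsilon<\frac12$. The states of the EDM machine form a grid in $[\lambda,1-\lambda]$, endpoints included, with density proportional to $(p(1-p))^{-1/2-\epsilon}$. We use only that every gap adjacent to a grid point $g$ has length at most

$$C\mu(g)^{1/2+\epsilon}/K, \tag{3}$$

where $C\ge1$ does not depend on $K$.¹ Each state predicts its own value. From state $p$, on input $x$, the machine computes

$$\hat p=(1-\lambda)p+\lambda x$$

and moves to a grid point $p'$ adjacent to $\hat p$. If $\hat p\notin[\lambda,1-\lambda]$, this is the nearer endpoint. In [1] the rounding is toward $\frac12$. We allow either direction.

> ¹ Put $\alpha=\frac12+\epsilon$ and $A=\int_0^1(p(1-p))^{-\alpha}dp$, and place $K$ points at equal increments of this integral over $[\lambda,1-\lambda]$. A gap of length $\Delta$ adjacent to $g$ then satisfies $\Delta(\mu(g)+\Delta)^{-\alpha}\le A/(K-1)$. If $\Delta\ge\mu(g)$, the left side is at least $\sqrt\lambda/2$, which is impossible for large $K$. Hence $\Delta<\mu(g)$, and (3) holds with $C=4A$.

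*Theorem 2 ([1, Theorem 5]):* If $K\ge3$ and $C\lambda^\epsilon\le1$, and so for all large $K$,

$$R(\mathrm{EDM})\le(4+3C^2)\,K^{-2/3}.$$

The proof uses two lemmas, the first for a single step and the second for its sum over time. For $N>0$, define

$$\Phi(p)=NH(p)-\ell(p,0)-\ell(p,1).$$

*Lemma 1:* Let $x\in\{0,1\}$, $r\in[0,1]$ and $p,p'\in(0,1)$ satisfy (1). Put $w=\ell(p',1-x)-\ell(p,1-x)$. Then

$$\ell(p,x)\le\ell(p',r)+w+\Phi(p')-\Phi(p). \tag{4}$$

If $x=0$, then $w\le r/(Np')$.

*Proof:* Both sides of (1) have total weight $1+N$, and $\ell(p',\cdot)$ is affine. Hence

$$\ell(p',x)+N\ell(p',p)=\ell(p',r)+NH(p').$$

Since $\ell(p',p)\ge H(p)$, we get

$$\ell(p',x)\le\ell(p',r)+NH(p')-NH(p).$$

Adding $\ell(p,x)-\ell(p',x)$ to both sides gives (4). If $x=0$, then $p-p'=r/N\ge0$, and the slope bound in (2) gives $w\le(p-p')/p'$. □

*Lemma 2:* Suppose that $\mu(p_t)\ge1/(2N)$ and $x_t+Np_t=r_t+Np_{t+1}$, with $r_t\in[0,1]$, for all $t$. Put $\delta_t=(r_t-p_{t+1})^2/\mu(p_{t+1})$. Then

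$$\frac1n\sum_{t=1}^n\ell(p_t,x_t)\le H(\bar x)+\frac2N+3\bar\delta+o(1),$$

where the $o(1)$ term tends to zero as $n\to\infty$, uniformly over the sequences.

*Proof:* Consider one step, and assume by symmetry that $x=0$. Since $(r-p')/N\le(r-p')^2+1/(4N^2)$,

$$w\le\frac1N+\frac{r-p'}{Np'}\le\frac2N+\delta.$$

By (2), $\ell(p',r)\le H(r)+2\delta$. Thus (4) gives

$$\ell(p,x)\le H(r)+\frac2N+3\delta+\Phi(p')-\Phi(p).$$

Average over $t$. The $\Phi$ terms telescope, and $\Phi$ is bounded on the range of the predictions. By concavity, the average of $H(r_t)$ is at most $H(\bar r)$. Summing (1) gives $|\bar r-\bar x|\le N/n$, so $H(\bar r)=H(\bar x)+o(1)$ by uniform continuity. □

We now prove Theorem 2.

*Proof:* Let $e=p'-\hat p$ be the rounding error. Dividing $p'=(1-\lambda)p+\lambda x+e$ by $\lambda$ gives (1) with

$$N=\frac1\lambda-1,\qquad r=p'-\frac e\lambda.$$

Write $\mu=\mu(p')$, so that $\mu\ge\lambda\ge1/(2N)$. We claim that

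$$|r-p'|\le\min\left(\mu,\ C\sqrt{\lambda\mu}\right). \tag{5}$$

If $\hat p\in[\lambda,1-\lambda]$, then (3) and $1/K=\lambda^{3/2}$ give $|r-p'|\le C\lambda^{1/2}\mu^{1/2+\epsilon}$. This is at most $C\sqrt{\lambda\mu}$. Because $\lambda\le\mu$, it is also at most $C\lambda^\epsilon\mu\le\mu$. If $\hat p\notin[\lambda,1-\lambda]$, then $|e|\le\lambda^2$ and $\mu=\lambda$, so (5) holds again.

By (5), $r\in[0,1]$ and $\delta\le C^2\lambda$ at every step. Lemma 2 bounds the regret by $2/N+3C^2\lambda\le(4+3C^2)\lambda$. □

### B. Lower Bound

*Theorem 3 ([1, Theorem 6]):* Every deterministic $K$-state machine $U$ has $R(U)\ge(192K)^{-4/5}$.

As in [1], we show that most threshold sequences lead to long cycles. An integral over the threshold replaces the ordering and allocation of fractions used there.

*Proof:* Take any finite $R>R(U)$, and let $\theta\in[\frac14,\frac34]$. On $T(\theta)$ the machine eventually repeats a cycle of $L=L(\theta)$ distinct states. Let $f$ be the frequency of ones on this cycle. Between $p_t$ and $\theta$, the function $\ell(\cdot,x_t)$ falls toward $\theta$ with slope at least $\frac12$ in absolute value. Comparing the machine with $\theta$, and then $\theta$ with $f$, gives

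$$R\ge\frac1{2L}\sum_{\text{cycle}}|p_t-\theta|+(f-\theta)^2.$$

Hence at least $L/2$ states have predictions within $4R$ of $\theta$, and $\theta$ is within $\sqrt R$ of a multiple of $1/L$.

For a given $L$, the second condition confines $\theta$ to a set of measure at most $2L\sqrt R$. With $B=R^{-1/4}/3$, the union of these sets over $L\le B$ has measure at most $2B^2\sqrt R<\frac14$. So, on a set of $\theta$ of measure at least $\frac14$, at least $B/2$ states have predictions within $4R$ of $\theta$. Each state is counted only on an interval of length $8R$. Therefore $8RK\ge B/8$, that is, $R^{5/4}\ge1/(192K)$. □

### C. A Machine That Attains the Lower Bound

*Theorem 4:* There are deterministic $K$-state machines with regret $O(K^{-4/5})$.

Lemma 2 leaves us free to choose the discarded value, provided that it is close to the prediction on average. If we discard a fixed fraction $a/b$, then $u=Np$ stays on the multiples of $1/b$ and needs no rounding. We therefore use fractions with small denominators and change them rarely. This relies on the input being binary, so it does not conflict with the lower bound of [2].

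Let $N=2m^2$ with $m\ge2$. For $0\le j\le2m$, put $s_j=\min(j,2m-j)$, and define

$$u_j=s_j^2\quad(j\le m),\qquad u_j=N-s_j^2\quad(j\ge m).$$

Then $u_{j+1}-u_j=s_j+s_{j+1}$. Call $j$ a *stage* if $s_j\ge2$, and give it the window $W_j=[u_{j-1},u_{j+1}]$. This window has length at most $4s_j$, and its endpoints are at distance at least $2s_j-1$ from $u_j$. Also,

$$\mu(u/N)\ge\frac{(s_j-1)^2}{N}\ge\frac{s_j^2}{4N}\qquad(u\in W_j). \tag{6}$$

*Lemma 3:* For each stage there is a fraction $\rho_j=a_j/b_j$, not necessarily reduced, such that $N\rho_j\in W_j$ and $b_j\ge Ns_j^{-3/2}$, and

$$\sum_js_jb_j=O(N^{5/4}).$$

Lemma 3 is proved in the Appendix. We now prove Theorem 4.

*Proof:* The states are the pairs $(j,u)$, where $j$ is a stage and $u\in W_j$ is a multiple of $1/b_j$. There are at most $\sum_j(4s_jb_j+1)=O(N^{5/4})$ of them. The machine starts at $(m,u_m)$ and predicts $u/N$. On input $x$ it computes $\hat u=u+x-\rho_j$ and acts as follows.

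a) If $\hat u\in W_j$, it moves to $(j,\hat u)$.

b) If $\hat u$ has passed an endpoint $u_k$ of $W_j$ and $k$ is a stage, it moves to $(k,u')$, where $u'$ is $\hat u$ rounded toward $u_k$ to a multiple of $1/b_k$. Since $u_k$ is an integer, $u'$ lies between $u_k$ and $\hat u$. In particular, $|u'-u_k|<1$ and $u'\in W_k$.

c) If $\hat u$ has passed $u_1=1$ or $u_{2m-1}=N-1$, it stays in place.

In each case the new value $u'$ lies between $u$ and $\hat u$. So (1) holds with $r=x-(u'-u)$, which lies between $x$ and $\rho_j$ and hence in $[0,1]$. It remains to bound $\delta$.

In case a), $r=\rho_j$ and $N|r-p'|\le4s_j$, so $\delta\le64/N$ by (6). In case c), $r=x$ and $|r-p'|=\mu(p')\le2/N$, so $\delta\le2/N$. In case b),

$$N|r-p'|\le N/b_k+4s_j+1=O(s_k^{3/2}),$$

so $\delta=O(s_k/N)$ by (6).

After a step of type b), $u$ is within 1 of $u_k$, and each later step changes $u$ by less than 1. Since $1+s_k\le2s_k-1$, the next $s_k$ steps are of type a). Spreading the cost of each step of type b), except the last, over those steps gives $\bar\delta=O(1/N)+O(1/n)$.

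By Lemma 2 the regret is $O(1/N)$. Taking $m=\lfloor cK^{2/5}\rfloor$ with a small constant $c>0$ gives at most $K$ states and regret $O(K^{-4/5})$. □

### D. Randomized Machines and the ISW

The ISW [7], [8] has states $i=0,\dots,K$. On input $x$ it draws a bit $z$, equal to 1 with probability $y=i/K$, and moves to $i+x-z$. As in [1], it predicts $p=(i+\frac12)/(K+1)$ for the self-information loss, and $y$ for the square-error loss.

*Theorem 5:* The regret of the ISW is at most $5/K$ for the self-information loss and at most $6/K$ for the square-error loss.

*Proof:* We first use the prediction $p$ for both losses. Equation (1) holds with $N=K+1$ and $r=z$. Either $z=x$ and $p'=p$, or $z=1-x$. In both cases $\ell(p',z)=\ell(p,z)+w$, so Lemma 1 gives

$$\ell(p,x)\le\ell(p,z)+2w+\Phi(p')-\Phi(p).$$

Condition on the current state $i$. Since $|y-p|\le1/(2N)\le\mu(p)$, (2) gives

$$E\,\ell(p,z)=\ell(p,y)\le H(y)+1/N.$$

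Assume by symmetry that $x=0$. Then $w=0$ when $z=0$, and $w\le1/(i-\frac12)$ when $z=1$. Hence $Ew\le2/K$.

Now take full expectations and average over $t$. The $\Phi$ terms telescope, and concavity bounds the average loss by $H(E\bar y)+5/K+o(1)$. Since $E\bar y=E\bar z$ and $|\bar z-\bar x|\le K/n$, the regret is at most $5/K$.

Finally, replacing $p$ by $y$ changes the square-error loss by at most $2|y-p|\le1/K$. □

## VI. Conclusion and Summary

Writing a transition as the exchange (1) reduces the analysis of the EDM machine to one convexity inequality and one estimate of the rounding error. The same inequality applies when the discarded value is a simple fraction or a random bit. With the lower bound of [1], it shows that the optimal regret of deterministic $K$-state machines on binary sequences has order $K^{-4/5}$ for both the self-information and the square-error loss. We have not determined the leading constants, and we have not revisited the results of [1] for Markov comparison classes.

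## Appendix: Proof of Lemma 3

For intervals of equal length, sums of least denominators were estimated by Kruyswijk and Meijer (see [9]). Our windows have unequal lengths, so we give a direct argument. It uses Dirichlet's theorem: for every real $\theta$ and integer $Q\ge1$, there are integers $a$ and $1\le b\le Q$ with $|b\theta-a|<1/Q$.

Let $\beta_j$ be the least denominator of a fraction in $W_j/N$. Let $S(Q)$ be the sum of $s_j$ over the stages with $\beta_j>Q$. Clearly $S(Q)\le N$. Fix $Q\ge1$ and put $J=(N/Q)^{2/3}$. The stages with $s_j<J$ contribute at most $2J^2$ to $S(Q)$.

For the other stages counted by $S(Q)$, consider the intervals

$$I_j=\{\theta:|N\theta-u_j|<s_j\}.$$

They are disjoint subsets of $[0,1]$, of lengths $2s_j/N$. Let $\theta\in I_j$, and take $a/b$ from Dirichlet's theorem. Since $\beta_j>Q$, this fraction lies outside $W_j/N$. Hence

$$\frac1{bQ}>\left|\theta-\frac ab\right|\ge\frac{s_j-1}N\ge\frac J{2N},$$

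so $b<2N/(JQ)$. For each $b$, the set of $\theta\in[0,1]$ with $b\theta$ within $1/Q$ of an integer has measure at most $2/Q$. The intervals therefore have total length at most $4N/(JQ^2)$, and

$$S(Q)\le2J^2+\frac{2N^2}{JQ^2}=4\left(\frac NQ\right)^{4/3}.$$

Using this bound for $Q>N^{1/4}$, and $S(Q)\le N$ otherwise, we obtain

$$\sum_js_j\beta_j=\sum_{Q\ge0}S(Q)=O(N^{5/4}).$$

Choose $\rho_j\in W_j/N$ with denominator $\beta_j$. Rewrite it with denominator $b_j$, the least multiple of $\beta_j$ that is at least $Ns_j^{-3/2}$. Then

$$\sum_js_jb_j\le\sum_js_j\beta_j+N\sum_js_j^{-1/2}=O(N^{5/4})+O(N\sqrt m)=O(N^{5/4}).\qquad\square$$
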